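\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref,indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The quantum query complexity of learning\\ a sparse graph of given shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A copy of a known graph $H$ with $m$ edges is hidden among $n$ vertices. We wish to locate it using OR queries, each of which reports whether a chosen set of vertices contains an edge. Ferber and Hardiman showed that $\sqrt m\,(\log n)^{O(1)}$ quantum queries are enough when the degree is bounded. The known lower bound was $\Omega(\sqrt m)$. They also asked what can be said about trees.

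We show that exactly one logarithm is necessary. For every graph of bounded degree, including matchings and Hamiltonian cycles, the bounded-error quantum query complexity is $\Theta(\sqrt m\log m)$ as $m\to\infty$.

More generally, we find the complexity of each individual graph $H$ of bounded degeneracy, provided that at least one of the $n$ vertices is left isolated. Up to factors depending only on the degeneracy, it is $(\sum_i a_i\log^2(i+1))^{1/2}$, where $a_1\ge a_2\ge\cdots$ are the sizes of the twin classes of $H$. For a tree with at least two edges and degrees $d_1\ge d_2\ge\cdots$, this is of order $(\sum_i (d_i-1)\log^2(i+1))^{1/2}$.
\end{abstract}

\section{Introduction}

Queries made in superposition offer two familiar kinds of savings. Grover's algorithm \cite{Grover} takes the square root of the cost of a search. The algorithm of Bernstein and Vazirani \cite{BV} recovers a whole binary label with one query, and so removes the logarithm that a classical algorithm pays to name an object. Some problems allow both savings at once. In combinatorial group testing (CGT), we look for $k$ marked items among $n$ by asking whether chosen subsets contain a marked item. This takes about $k\log(n/k)$ classical queries, but Belovs \cite{Belovs} showed that $O(\sqrt k)$ quantum queries suffice.

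Now let the hidden object be a graph $G$ with $n$ vertices and $m$ edges. An \emph{OR query} names a set of vertices and reveals whether it contains an edge. Classical algorithms in this model were given by Alon et al.\ \cite{Alon} for matchings, and by Angluin and Chen \cite{AC}, who learn any graph with $O(m\log n)$ queries.

On the quantum side, the group testing bound of Ambainis and Montanaro \cite{AM} gives a lower bound of $\Omega(\sqrt m)$. Montanaro and Shao \cite{MS} attained this bound for stars, and learned matchings and cycles with $\tilde O(m^{3/4})$ queries. Ferber and Hardiman then obtained the correct exponent for bounded degree.

\begin{theorem}[\cite{FH}, Theorems 1.2 and 1.3]\label{thm:FH}
With probability $1-o(1)$, a matching with $m$ edges on $n$ vertices can be learned with $O(\sqrt m\log m\log^{11/2}n)$ quantum OR queries, and a graph with $m$ edges and maximum degree $d$ can be learned with $O(d\sqrt m\log(m/d)\log^{11/2}n)$ queries.
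\end{theorem}

This leaves open whether a matching is as easy to learn as a star. Ferber and Hardiman also observe that special shapes can be much easier than the general bounds suggest, and they close by asking about trees.

We address both questions. Let $H$ be a graph with at least one edge and no isolated vertices, and let $v(H)$ be its number of vertices. For $n\ge v(H)$, let $Q_n(H)$ be the number of quantum OR queries needed to learn, with probability at least $2/3$, an $n$-vertex graph promised to consist of a copy of $H$ and isolated vertices.

\begin{theorem}\label{thm:degree}
Fix $d$. If $H$ has maximum degree at most $d$ and $m>d^2$ edges, then for every $n\ge v(H)$,
\[
Q_n(H)=\Theta_d\big(\sqrt m\log m\big).
\]
\end{theorem}

Thus, for bounded degree and constant error, the factor $\log^{11/2}n$ in Theorem \ref{thm:FH} can be removed and the remaining logarithm cannot. To our knowledge, no lower bound beyond $\Omega(\sqrt m)$ was known for matchings or cycles.

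Theorem \ref{thm:degree} is a case of a formula that covers trees, planar graphs and all other graphs of bounded degeneracy. A graph is \emph{$\alpha$-degenerate} if each of its subgraphs has a vertex of degree at most $\alpha$. Two vertices are \emph{twins} if they have the same set of neighbors. If the twin classes of $H$ have sizes $a_1\ge\cdots\ge a_t$, put
\[
\Lambda(H)=\Big(\sum_{i=1}^t a_i\log^2(i+1)\Big)^{1/2}.
\]
For a graph with isolated vertices, we compute $\Lambda$ after deleting them.

\begin{theorem}\label{thm:main}
Fix $\alpha$. If $H$ is $\alpha$-degenerate and $n>v(H)$, then
\[
Q_n(H)=\Theta_\alpha\big(\Lambda(H)\big).
\]
The same holds for $n=v(H)$ if $a_1\le n/2$ and $H$ is not complete. Moreover, the algorithm need not know $H$: given $\alpha$ and $L\ge1$, it learns any $\alpha$-degenerate graph $G$ satisfying $\Lambda(G)\le L$ with $O_\alpha(L)$ queries.
\end{theorem}

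For a tree, the answer depends only on the degree sequence.

\begin{corollary}\label{cor:tree}
Let $H$ be a tree with at least two edges and degrees $d_1\ge d_2\ge\cdots$. For every $n>v(H)$,
\[
Q_n(H)=\Theta\bigg(\Big(\sum_i (d_i-1)\log^2(i+1)\Big)^{1/2}\bigg).
\]
\end{corollary}

For example, if the tree has $s$ non-leaves, all of the same degree, then the complexity is $\Theta(\sqrt m\log(s+1))$. This runs from the star to the path.

The main work is the lower bound for a matching, in Section \ref{sec:matching}. We view the matching as a permutation, and construct a weighted Fourier norm on the symmetric group in which multiplication by an edge count has norm $O(m)$. The second ingredient is Lemma \ref{lem:sum}, a version of Belovs' theorem in which each item is an arbitrary learning problem. It is used in both the lower bound (Section \ref{sec:lower}) and the algorithm (Section \ref{sec:upper}), and it explains why $\Lambda$ is the square root of a sum.

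\section{Notation and tools}

Logarithms are to base $2$. We write $N(Y)$ for the set of vertices with a neighbor in $Y$, $e(U)$ for the number of edges inside $U$, and $e(U,U')$ for the number between $U$ and $U'$. An $\alpha$-degenerate graph satisfies $e(U)\le\alpha|U|$ for all $U$. It is $(\alpha+1)$-colorable, contains no $K_{\alpha+1,\alpha+1}$, and has an orientation with all out-degrees at most $\alpha$.

\subsection{Combining quantum algorithms}

An oracle is a string $x\in\{0,1\}^{\mathcal Q}$, where $\mathcal Q$ is the set of queries. Let $Q(f)$ be the bounded-error quantum query complexity of a function $f$ defined on a set of oracles. Let $\Delta_q$ be the matrix with entries $\Delta_q[x,y]=\one[x_q\ne y_q]$, and let $\circ$ denote the entrywise product.

\begin{theorem}[\cite{LMRSS}, Theorems 1.1 and 3.4]\label{thm:adv}
Each of the following is within an absolute constant factor of $Q(f)$.
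\begin{enumerate}
\item[(a)] The largest norm of a real symmetric matrix $\Gamma$ such that $\Gamma[x,y]=0$ whenever $f(x)=f(y)$, and $\|\Gamma\circ\Delta_q\|\le1$ for all $q$.
\item[(b)] The least $w$ for which there are real vectors $u_{xq},v_{xq}$ such that, for all $x,y$,
\[
\sum_{q:\,x_q\ne y_q}\ip{u_{xq}}{v_{yq}}=\one[f(x)\ne f(y)],\qquad
\sum_q\|u_{xq}\|^2\le w,\qquad \sum_q\|v_{xq}\|^2\le w.
\]
\end{enumerate}
\end{theorem}

By a \emph{procedure} we mean a classical algorithm, possibly randomized, that calls functions of the oracle and receives their exact values. A call to $f$ \emph{costs} $\max\{1,Q(f)\}$, where $f$ need only be defined on the oracles that can lead to that call. The next lemma says that no error reduction is needed. It is a form of Kothari's composition argument \cite{Kothari}.

\begin{lemma}\label{lem:compose}
If a procedure always gives the right answer and has expected cost at most $B$ on every input, then there is a quantum algorithm for the same task with $O(B)$ queries and error at most $1/50$.
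\end{lemma}

\begin{proof}
Sample the random choices, and stop the procedure before its cost exceeds $100B$. By Markov's inequality it is stopped with probability at most $1/100$. What remains is a finite decision tree. At each node take the vectors of Theorem \ref{thm:adv}(b), using zero vectors for inputs that do not visit the node, and form the direct sum over all nodes. For inputs $x,y$, the only nonzero contribution to the first sum in (b) is a $1$ from the node where their paths separate, if there is one. So the function giving the leaf has $w=O(B)$, and we compute it with error $1/100$.
\end{proof}

Belovs' theorem \cite{Belovs} states that CGT with at most $k$ marked items has quantum query complexity $O(\sqrt k)$. As in \cite{MS,FH}, we use it to find neighborhoods.

\begin{lemma}\label{lem:cgt}
Given disjoint independent sets $X$ and $Y$, a deterministic procedure finds $S=N(Y)\cap X$ at cost $O(1+\sqrt{|S|})$.
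\end{lemma}

\begin{proof}
Queries $X'\cup Y$ with $X'\subseteq X$ are group tests for $S$. Let $f_k$ equal $S$ if $|S|\le k$, and ``too large'' otherwise. To compute $f_k$, run Belovs' algorithm and accept its output $S'$ only if $|S'|\le k$ and $(X\setminus S')\cup Y$ is independent. Thus $Q(f_k)=O(\sqrt k)$. Call $f_1,f_4,f_{16},\ldots$ until $S$ is returned.
\end{proof}

\subsection{Group testing with unequal items}

Belovs' bound for $s$ items is the case of the next lemma in which each $x^i$ carries one unknown bit. The integration over a parameter $p$ in our proof is borrowed from his. The same square root of a sum of squares governs Ambainis' search with variable times \cite{Ambainis}.

\begin{lemma}\label{lem:sum}
For $i\in[s]$, let $\mathcal D_i$ be a set of oracles with a \emph{null query}, that is, one that they all answer with $0$. Let $Q_i$ be the quantum query complexity of identifying a member of $\mathcal D_i$. Then identifying $(x^1,\ldots,x^s)\in\prod_i\mathcal D_i$ from the queries
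\[
(q_1,\ldots,q_s)\mapsto x^1_{q_1}\vee\cdots\vee x^s_{q_s}
\]
has quantum query complexity $\Theta\big((\sum_iQ_i^2)^{1/2}\big)$, with absolute constants.
\end{lemma}

\begin{proof}
We may discard the sets $\mathcal D_i$ with only one member.

For the lower bound, take optimal matrices $\Gamma_i$ in Theorem \ref{thm:adv}(a), with signs chosen so that $\gamma_i=\|\Gamma_i\|$ is an eigenvalue. The matrix $\Gamma=\sum_i\gamma_i\,I\otimes\cdots\otimes\Gamma_i\otimes\cdots\otimes I$ has zero diagonal and has $\sum_i\gamma_i^2$ as an eigenvalue. Fix a query $q$. Let $P_i$ project onto the members of $\mathcal D_i$ that answer $q_i$ with $0$, and let $P=\bigotimes_iP_i$. Then $\|\Gamma\circ\Delta_q\|$ is the norm of
\[
(I-P)\Gamma P=\sum_i\gamma_i\,P_1\otimes\cdots\otimes(I-P_i)\Gamma_iP_i\otimes\cdots\otimes P_s.
\]
The summands have orthogonal ranges, so this norm is at most $(\sum_i\gamma_i^2)^{1/2}$. Rescaling $\Gamma$ gives the lower bound.

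For the upper bound we work in real Hilbert spaces divided into orthogonal blocks, one for each query. Call two families $(a_x),(b_x)$ \emph{admissible} if $a_x$ lies in the blocks where $x$ answers $0$, and $b_x$ lies in those where it answers $1$. For such families put
\begin{equation}\label{eq:bracket}
[a,b]_{xy}:=\ip{a_x}{b_y}+\ip{b_x}{a_y}
=\sum_{q:\,x_q\ne y_q}\ip{(a_x+b_x)_q}{(a_y+b_y)_q}.
\end{equation}

First consider a single $\mathcal D_i$, with vectors as in Theorem \ref{thm:adv}(b) and $w=w_i=O(Q_i)$. Let
\[
a_x=\frac1{\sqrt{2w}}\bigoplus_{q:\,x_q=0}(u_{xq},v_{xq}),\qquad
b_x=\sqrt{\frac w2}\bigoplus_{q:\,x_q=1}(v_{xq},u_{xq}).
\]
Then $[a,b]_{xy}=\one[x\ne y]$, $\|a_x\|\le1$ and $\|b_x\|\le w$. Using a new coordinate in the null block, extend each $a_x$ to a unit vector. Divide tensor powers into blocks according to their first factor, and in the direct sum of all the tensor powers define
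\[
\zeta_x=\bigoplus_{j\ge1}2^{-j/2}a_x^{\otimes j},\qquad
\eta_x=\sqrt2\,b_x,\qquad
\eta'_x=\bigoplus_{j\ge2}2^{1-j/2}\,b_x\otimes a_x^{\otimes(j-1)}.
\]
Here $\zeta_x$ is a unit vector, while $\eta_x$ and $\eta'_x$ are orthogonal and have squared norm at most $2w^2$. For $x\ne y$,
\[
[\zeta,\eta]_{xy}=1,\qquad
[\zeta,\eta']_{xy}=\sum_{j\ge2}2^{1-j}\ip{a_x}{a_y}^{j-1}=\ip{\zeta_x}{\zeta_y}.
\]
Add new orthonormal vectors $e_*$ and $e_x$ ($x\in\mathcal D_i$) to the null block. For $0<p<1$ set
\[
\psi_x=(1-p)e_*+\sqrt{2p(1-p)}\,\zeta_x+pe_x,\qquad
\phi_x=\frac{2(1-p)\eta_x-2(1-2p)\eta'_x}{\sqrt{2p(1-p)}}.
\]
Then $\|\psi_x\|=1$ and $\|\phi_x\|^2\le8w^2/(p(1-p))$. For $x\ne y$ we have $\ip{\psi_x}{\psi_y}=(1-p)^2+2p(1-p)\ip{\zeta_x}{\zeta_y}$. Hence $[\psi,\phi]_{xy}=-\frac{d}{dp}\ip{\psi_x}{\psi_y}$. This also holds for $x=y$, when both sides vanish.

Now for a tuple $x=(x^1,\ldots,x^s)$ let
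\[
\Psi_x=\bigotimes_i\psi_{x^i},\qquad
\Phi_x=\sum_i\psi_{x^1}\otimes\cdots\otimes\phi_{x^i}\otimes\cdots\otimes\psi_{x^s}.
\]
These families are admissible for the combined queries. By the product rule, $[\Psi,\Phi]_{xy}=-\frac d{dp}\ip{\Psi_x}{\Psi_y}$, whose integral over $(0,1)$ is $\one[x\ne y]$. The summands of $\Phi_x$ are orthogonal, so
\[
\|\Phi_x\|\le\beta(p):=\Big(\frac{8\sum_iw_i^2}{p(1-p)}\Big)^{1/2}.
\]
Take $u_x=v_x$ to be the square-integrable function $p\mapsto\beta^{1/2}\Psi_x+\beta^{-1/2}\Phi_x$. By \eqref{eq:bracket}, its blocks satisfy the conditions of Theorem \ref{thm:adv}(b), with
\[
w\le2\int_0^1\beta(p)\,dp=2\pi\Big(8\sum_iw_i^2\Big)^{1/2}.
\]
There are only finitely many of these vectors, so they span a space of finite dimension.
\end{proof}

\subsection{Representations of the symmetric group}

We recall some standard facts (see \cite{Fulton,OV}). For a Young diagram $\lambda$ with $k$ boxes, let $\rho_\lambda$ be the irreducible representation of $S_k$ in Young's orthogonal form. It acts on a real space $V_\lambda$ of dimension $d_\lambda$. Write $\mu\nearrow\lambda$ if $\lambda$ is $\mu$ with one more box, and denote that box by $\lambda/\mu$. The \emph{content} $c$ of a box is its column minus its row.

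As a representation of $S_{k-1}$, the space $V_\lambda$ is the orthogonal sum of the $V_\mu$ with $\mu\nearrow\lambda$. Let $\iota_{\lambda\mu}:V_\mu\to V_\lambda$ be the inclusions. The \emph{Jucys--Murphy element} $\sum_{x<k}(x\ k)$ acts on the image of $\iota_{\lambda\mu}$ as the scalar $c(\lambda/\mu)$.

The numbers $p_{\mu\lambda}=d_\lambda/(kd_\mu)$ satisfy $\sum_{\lambda:\,\mu\nearrow\lambda}p_{\mu\lambda}=1$. For $g\in S_k$,
\begin{equation}\label{eq:restrict}
\sum_{\lambda:\,\mu\nearrow\lambda}p_{\mu\lambda}\,\iota_{\lambda\mu}^*\rho_\lambda(g)\iota_{\lambda\mu}=
\begin{cases}\rho_\mu(g)&\text{if }g\in S_{k-1},\\0&\text{otherwise.}\end{cases}
\end{equation}
For the second case, write an arbitrary matrix on $V_\mu$ as $\rho_\mu(a)$, where $a\in\R S_{k-1}$ vanishes in the other irreducible representations. Its trace against the left side is a multiple of the regular character of $S_k$ at $ga$, which is zero. Applying \eqref{eq:restrict} in $S_{k+1}$ to the square of the Jucys--Murphy element gives Kerov's identity \cite{Kerov},
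\begin{equation}\label{eq:kerov}
\sum_{\nu:\,\lambda\nearrow\nu}p_{\lambda\nu}\,c(\nu/\lambda)^2=k.
\end{equation}

Finally, suppose that $\mu\nearrow\lambda$ and $\mu\nearrow\lambda'$ with $\lambda\ne\lambda'$. Let $\nu=\lambda\cup\lambda'$ and $h=|c(\lambda/\mu)-c(\lambda'/\mu)|\ge2$. Then
\begin{equation}\label{eq:square}
\iota_{\nu\lambda'}^*\,\rho_\nu\big((k\ \,k{+}1)\big)\,\iota_{\nu\lambda}=\sqrt{1-h^{-2}}\;\iota_{\lambda'\mu}\iota_{\lambda\mu}^*,
\qquad p_{\mu\lambda'}\le p_{\lambda\nu}.
\end{equation}
The identity is Young's formula for an adjacent transposition. For the inequality, the hook formula writes each side as a product of terms $\ell/(\ell+1)$ over the boxes in the row and column of $\lambda'/\mu=\nu/\lambda$. Here $\ell$ is the hook length in $\mu$ on the left and in $\lambda$ on the right, and the latter is no smaller.

\section{Learning a matching -- the lower bound}\label{sec:matching}

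A perfect matching between two known sets of size $k$ is a permutation $\pi\in S_k$. An OR query is a pair of sets $X,Y\subseteq[k]$, and it reveals whether
\[
Z_{X,Y}(\pi)=|\pi(X)\cap Y|
\]
is zero.

\begin{theorem}\label{thm:perm}
Identifying $\pi\in S_k$ with probability at least $2/3$ requires $\Omega(\sqrt k\log k)$ such quantum queries.
\end{theorem}

At least one query is needed when $k\ge2$, so we may assume that $k$ is large. All constants in this section are absolute. Put
\[
R=k^{3/4},\qquad \omega(c)=\max\{|c|,R\},
\]
and for a box $b$ write $\omega(b)$ for $\omega(c(b))$.

\subsection{Partial Jucys--Murphy sums}

For $X\subseteq[k]$ let $J_X=\sum_{x\in X}(x\ \,k{+}1)$, and let $J=J_{[k]}$. We first show that the whole sum controls each of its parts.

\begin{lemma}\label{lem:JM}
In every irreducible representation $V_\nu$ of $S_{k+1}$,
\[
\big\|\omega(J)^{-1/2}J_X\,\omega(J)^{-1/2}\big\|=O(1).
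\]
\end{lemma}

\begin{proof}
We separate long rows from long columns by using a signed permutation module, as in the work of Berele and Regev \cite{BR}. Let $r=\lceil\sqrt{k+1}\rceil$. The part of $\nu$ below its first $r$ rows has at most $r$ columns. By Pieri's rules, $V_\nu$ therefore occurs in a module $M$ induced from a Young subgroup with $2r$ blocks, some possibly empty, using the trivial character on the first $r$ blocks and the sign character on the others. It suffices to prove the bound on $M$.

The space $M$ is an orthogonal sum of lines, indexed by the colorings $\kappa:[k+1]\to[2r]$ with fixed class sizes $n_1,\ldots,n_{2r}$. Call the first $r$ colors \emph{even} and the rest \emph{odd}. Let $\varepsilon$ act as $+1$ when $\kappa(k+1)$ is even and as $-1$ when it is odd. Write
\[
J_X=D_X+F_X+F_X^*,
\]
where $D_X$ applies $(x\ \,k{+}1)$ only to colorings in which $\kappa(x)$ and $\kappa(k+1)$ have the same parity, and $F_X$ applies it only when $\kappa(k+1)$ is even and $\kappa(x)$ is odd. The operator $D_X$ is symmetric and commutes with $\varepsilon$.

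We claim that $K_X:=\varepsilon D_X+rI$ is positive semidefinite. It preserves the span of the colorings with any given set $B$ of evenly colored points. If $k+1\in B$, then $D_X$ acts on this span as the Jucys--Murphy element of the symmetric group on $(X\cap B)\cup\{k+1\}$. For this group the span is a sum of Young permutation modules with at most $r$ blocks. Their constituents have at most $r$ rows, so all contents exceed $-r$. If $k+1\notin B$, the same argument with the odd colors gives at most $r$ columns, so all contents are less than $r$. This proves the claim.

Next we bound $F_X$. Write it as a block matrix according to the color of $k+1$, and consider the block that changes this color from an even $i$ to an odd $j$. Fix the positions of all other colors, and let $S\ni k+1$ be the remaining $n_i+n_j$ points. The corresponding colorings span the exterior power $\bigwedge^{n_j}\R^S$. Our block kills the basis wedges containing $e_{k+1}$. On the others it contracts with $\sum_{x\in X\cap S}e_x$ and then wedges with $e_{k+1}$. Its norm is thus at most $\sqrt{n_i+n_j}$, and
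\[
\|F_X\|^2\le\sum_{i\text{ even}}\ \sum_{j\text{ odd}}(n_i+n_j)=r(k+1)=O(R^2).
\]

Let $K=K_X+K_{[k]\setminus X}$. We have shown that
\[
0\preceq K_X\preceq K,\qquad \|J_X-\varepsilon K_X\|=O(R),\qquad \|J-\varepsilon K\|=O(R).
\]
The last bound gives $\|Kv\|\le C\|\omega(J)v\|$ for all $v$ and some constant $C$. Since the square root is operator monotone, $K\preceq C\omega(J)$. As $\varepsilon$ commutes with $K_X$, we get
\[
|\ip u{J_Xv}|\le\|K_X^{1/2}u\|\,\|K_X^{1/2}v\|+O(R)\|u\|\|v\|
=O\big(\|\omega(J)^{1/2}u\|\,\|\omega(J)^{1/2}v\|\big).\qedhere
\]
\end{proof}

\subsection{A weighted norm}

Give $S_k$ the uniform probability measure, and give matrices the Hilbert--Schmidt inner product. Every $f\in L^2(S_k)$ has an expansion
\[
f(\pi)=\sum_\lambda\sqrt{d_\lambda}\,\ip{\hat f_\lambda}{\rho_\lambda(\pi)},\qquad \|f\|^2=\sum_\lambda\|\hat f_\lambda\|^2.
\]
Let $W$ be the operator that multiplies $\hat f_\lambda$ by
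\[
W_\lambda=\prod_{b\in\lambda}\big(k/\omega(b)\big)^{1/2}.
\]
We use $\|Wf\|$ to measure progress, in the spirit of the multiplicative adversary method \cite{Spalek,AMRR}. The next lemma shows that it is small for a constant function and large for a function concentrated on one permutation.

\begin{lemma}\label{lem:ends}
We have $\|W1\|=e^{O(k)}$. For all $f$ and $\pi$,
\[
|f(\pi)|^2\le k!\,(2k^{-1/4})^k\,\|Wf\|^2.
\]
\end{lemma}

\begin{proof}
The constant function belongs to the diagram with one row, so $\|W1\|^2\le k^k/(k-1)!=e^{O(k)}$. Since $\rho_\lambda(\pi)$ has Hilbert--Schmidt norm $\sqrt{d_\lambda}$, Cauchy--Schwarz gives $|f(\pi)|^2\le\|Wf\|^2\sum_\lambda d_\lambda^2W_\lambda^{-2}$. There are $d_\lambda$ chains $\emptyset=\lambda_0\nearrow\cdots\nearrow\lambda_k=\lambda$, and along each one the numbers $p_{\lambda_{j-1}\lambda_j}$ multiply to $d_\lambda/k!$. Hence
\[
\frac1{k!}\sum_\lambda d_\lambda^2W_\lambda^{-2}
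=\sum_{\lambda_0\nearrow\cdots\nearrow\lambda_k}\ \prod_{j=1}^kp_{\lambda_{j-1}\lambda_j}\frac{\omega(\lambda_j/\lambda_{j-1})}k.
\]
Sum over $\lambda_k,\lambda_{k-1},\ldots$ in turn. By \eqref{eq:kerov} and Cauchy--Schwarz, each step contributes at most $(R+\sqrt k)/k\le2k^{-1/4}$.
\end{proof}

Multiplication by $Z_{X,Y}$ has norm at most $k$ on $L^2(S_k)$. The key point is that the weights change this bound by only a constant factor.

\begin{lemma}\label{lem:key}
For all $X,Y\subseteq[k]$ we have $\|WZ_{X,Y}W^{-1}\|=O(k)$.
\end{lemma}

\begin{proof}
Let $s_x=(x\ k)$, with $s_k$ the identity, and let $\iota^x_{\lambda\mu}=\rho_\lambda(s_x)\iota_{\lambda\mu}$. In the sums below, $\lambda$ and $\lambda'$ have $k$ boxes, may be equal, and satisfy $\mu\nearrow\lambda$ and $\mu\nearrow\lambda'$. Define
\[
A^X_{\lambda'\mu\lambda}=\sum_{x\in X}\iota^x_{\lambda'\mu}(\iota^x_{\lambda\mu})^*:V_\lambda\to V_{\lambda'}.
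\]
By \eqref{eq:restrict}, $\sum_{\lambda'}p_{\mu\lambda'}(\iota^x_{\lambda'\mu})^*\iota^y_{\lambda'\mu}=\one[x=y]\,I$. So for $v\in V_\lambda$,
\begin{equation}\label{eq:plain}
\sum_{\mu,\lambda'}p_{\mu\lambda'}\|A^X_{\lambda'\mu\lambda}v\|^2=\sum_{x\in X}\sum_\mu\|(\iota^x_{\lambda\mu})^*v\|^2=|X|\,\|v\|^2.
\end{equation}

We claim that also
\begin{equation}\label{eq:weighted}
\sum_{\mu,\lambda'}p_{\mu\lambda'}\,\frac{\omega(\lambda'/\mu)}{\omega(\lambda/\mu)}\,\|A^X_{\lambda'\mu\lambda}v\|^2=O(k)\|v\|^2.
\end{equation}
The terms in which the ratio is at most $1$ are covered by \eqref{eq:plain}. In every other term, $\lambda'\ne\lambda$ and $\omega(\lambda'/\mu)=|c(\lambda'/\mu)|$. Group these terms by $\nu=\lambda\cup\lambda'$, noting that $\lambda'/\mu=\nu/\lambda$ and $\lambda/\mu=\nu/\lambda'$. Conjugating the identity in \eqref{eq:square} by $s_x$ and summing over $x\in X$ gives
\[
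\iota_{\nu\lambda'}^*J_X\iota_{\nu\lambda}=\sqrt{1-h^{-2}}\,A^X_{\lambda'\mu\lambda},\qquad 1-h^{-2}\ge\tfrac34.
\]
By the inequality in \eqref{eq:square} and Lemma \ref{lem:JM}, the group belonging to $\nu$ contributes at most
\begin{align*}
\frac43\,p_{\lambda\nu}\,\omega(\nu/\lambda)\sum_{\lambda'\nearrow\nu}\frac{\|\iota_{\nu\lambda'}^*J_X\iota_{\nu\lambda}v\|^2}{\omega(\nu/\lambda')}
&=\frac43\,p_{\lambda\nu}\,\omega(\nu/\lambda)\,\|\omega(J)^{-1/2}J_X\iota_{\nu\lambda}v\|^2\\
&=O\big(p_{\lambda\nu}\,c(\nu/\lambda)^2\big)\|v\|^2.
\end{align*}
Summing over $\nu$ with \eqref{eq:kerov} proves \eqref{eq:weighted}.

Now take real functions $f$ and $g$. The permutations with $\pi(x)=y$ are those of the form $s_y\sigma s_x^{-1}$ with $\sigma\in S_{k-1}$, and
\[
f(s_y\sigma s_x^{-1})=\sum_{\mu,\lambda}\sqrt{d_\lambda}\,\big\langle(\iota^y_{\lambda\mu})^*\hat f_\lambda\,\iota^x_{\lambda\mu},\,\rho_\mu(\sigma)\big\rangle.
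\]
Schur orthogonality in $S_{k-1}$ therefore gives
\[
\E\big[fg\,\one[\pi(x)=y]\big]=\sum_{\mu,\lambda,\lambda'}\frac{\sqrt{d_\lambda d_{\lambda'}}}{kd_\mu}
\big\langle(\iota^y_{\lambda\mu})^*\hat f_\lambda\,\iota^x_{\lambda\mu},\ (\iota^y_{\lambda'\mu})^*\hat g_{\lambda'}\,\iota^x_{\lambda'\mu}\big\rangle.
\]
Sum over $x\in X$ and $y\in Y$, and replace $f$ and $g$ by $Wf$ and $W^{-1}g$. Since $(W_\lambda/W_{\lambda'})^2=\omega(\lambda'/\mu)/\omega(\lambda/\mu)$, we obtain
\[
\ip f{WZ_{X,Y}W^{-1}g}=\sum_{\mu,\lambda,\lambda'}\Big(p_{\mu\lambda}\,p_{\mu\lambda'}\frac{\omega(\lambda'/\mu)}{\omega(\lambda/\mu)}\Big)^{1/2}
\big\langle A^Y_{\lambda'\mu\lambda}\hat f_\lambda,\ \hat g_{\lambda'}A^X_{\lambda'\mu\lambda}\big\rangle.
\]
By Cauchy--Schwarz, the square of this is at most
\[
\Big(\sum_{\mu,\lambda,\lambda'}p_{\mu\lambda'}\frac{\omega(\lambda'/\mu)}{\omega(\lambda/\mu)}\|A^Y_{\lambda'\mu\lambda}\hat f_\lambda\|^2\Big)
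\Big(\sum_{\mu,\lambda,\lambda'}p_{\mu\lambda}\|A^X_{\lambda\mu\lambda'}\hat g_{\lambda'}^*\|^2\Big).
\]
Applying \eqref{eq:weighted} and \eqref{eq:plain} column by column bounds the two factors by $O(k)\|f\|^2$ and $k\|g\|^2$.
\end{proof}

\subsection{From edge counts to OR queries}

We now replace each query by polynomials in the edge count. Approximating each of $T$ queries to within $1/T$ would lose a growing factor. Instead we expand each query as a series and truncate the product only once, an idea that appears in Sherstov's work on robust polynomials \cite{Sherstov}.

\begin{proof}[Proof of Theorem \ref{thm:perm}]
Consider an algorithm with $T\ge1$ queries and state space $\mathcal H$. As a function of $\pi$, its state is a unit vector in $L^2(S_k)\otimes\mathcal H$. Let $Z$ act as $Z_{X,Y}$ when the query register holds $(X,Y)$. Then $\|WZW^{-1}\|=O(k)$ by Lemma \ref{lem:key}. We use the usual phase form $\mathcal O$ of the oracle, which is $+1$ where $Z=0$ and $-1$ elsewhere. Controlled queries are obtained by taking $X=\emptyset$. The final state is
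\[
\psi=U_T\mathcal OU_{T-1}\cdots\mathcal OU_0(1\otimes e_0),
\]
where the unitaries $U_i$ act on $\mathcal H$ and so commute with $W$.

Let $\mathcal T$ be the Chebyshev polynomial of degree $D=\lceil4\sqrt k\rceil$, and put
\[
q(z)=\mathcal T\Big(1+\frac{1-z}k\Big)\Big/\mathcal T\Big(1+\frac1k\Big).
\]
The denominator is at least $1+D^2/k\ge17$. Thus $q(0)=1$ and $|q(z)|\le1/17$ for $1\le z\le k$. The operator $I+(I-WZW^{-1})/k$ has norm $O(1)$, so the three-term recurrence for Chebyshev polynomials gives $\|Wq(Z)W^{-1}\|\le\theta$ for some $\theta=e^{O(\sqrt k)}$ with $\theta\ge1$.

Set $E_0=2q(Z)-I$, and $E_j=2(q(Z)^{j+1}-q(Z)^j)$ for $j\ge1$. Then
\[
\mathcal O=\sum_{j\ge0}E_j,\qquad\|E_j\|\le3\cdot16^{-j},\qquad\|WE_jW^{-1}\|\le4\theta^{j+1}.
\]
Substitute this series for each of the $T$ queries, and let $\psi'$ be the sum of the terms whose indices satisfy $j_1+\cdots+j_T\le3T$. Writing $16^{-j}=8^{-j}2^{-j}$, we find
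\[
\|\psi-\psi'\|\le3^T\,8^{-3T}\,2^T<1/50.
\]
We have kept $\binom{4T}T\le16^T$ terms, so
\[
\|W\psi'\|\le16^T\,4^T\,\theta^{4T}\,\|W1\|=e^{O(k+T\sqrt k)}.
\]

Let $\Pi_\pi$ be the projection on $\mathcal H$ corresponding to the output $\pi$. Correctness gives $\E_\pi\|\Pi_\pi\psi(\pi)\|^2\ge2/3$, and hence $\E_\pi\|\Pi_\pi\psi'(\pi)\|^2\ge1/2$. Apply Lemma \ref{lem:ends} to each coordinate of $\Pi_\pi\psi'$. Since the projections are mutually orthogonal,
\[
\frac12\le(2k^{-1/4})^k\sum_\pi\|\Pi_\pi W\psi'\|^2\le(2k^{-1/4})^k\|W\psi'\|^2=k^{-k/4}e^{O(k+T\sqrt k)}.
\]
It follows that $T=\Omega(\sqrt k\log k)$.
\end{proof}

\section{Hiding matchings in a graph -- the lower bound in Theorem \ref{thm:main}}\label{sec:lower}

From now on, constants may depend on $\alpha$. Let $G_0$ be a fixed $n$-vertex graph consisting of $H$ and isolated vertices.

\begin{lemma}\label{lem:embed}
Let $I_1,\ldots,I_s$ be disjoint nonempty sets whose union is independent in $G_0$, and suppose that no $I_j$ contains two twins. Then
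\[
Q_n(H)^2=\Omega\Big(\sum_j|I_j|\log^2|I_j|\Big).
\]
\end{lemma}

\begin{proof}
Given a permutation $\pi_j$ of each $I_j$, form a copy of $G_0$ by giving each $x\in I_j$ the neighborhood $N_{G_0}(\pi_j(x))$. Different tuples of permutations give different graphs. Consider a query $S$, and let $S'=S\setminus\bigcup_jI_j$. If $S'$ contains an edge of $G_0$, the answer is always $1$. Otherwise it is $1$ exactly when $\pi_j(S\cap I_j)$ meets $N_{G_0}(S')$ for some $j$. This is the OR of one query to each $\pi_j$, so Theorem \ref{thm:perm} and Lemma \ref{lem:sum} apply.
\end{proof}

Suppose that exactly $\ell$ of the $t$ twin classes of $H$ have more than $\alpha$ vertices. Their union is independent, since twins are not adjacent and an edge between two of these classes would give a $K_{\alpha+1,\alpha+1}$. Let $I_j$ consist of the $j$th vertex of each such class that has at least $j$ vertices. A vertex of the $i$th class then lies in a set $I_j$ of size at least $i$. Lemma \ref{lem:embed} gives
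\[
Q_n(H)^2=\Omega\Big(\sum_{i\le\ell}a_i\log^2i\Big).
\]

Next choose one vertex from every class. Among these $t$ vertices is an independent set of size at least $t/(\alpha+1)$, so Lemma \ref{lem:embed} gives $Q_n(H)^2=\Omega(t\log^2t)$ when $t\ge2(\alpha+1)$. For smaller $t$ this bound only asserts that some query is needed, which is true because $G_0$ is neither empty nor complete. Since $a_i\le\alpha$ for $i>\ell$, the two bounds together show that
\[
Q_n(H)^2=\Omega\Big(\sum_{i\ge2}a_i\log^2(i+1)\Big)=\Omega\big(\Lambda(H)^2-a_1\big).
\]

If $a_1\le v(H)/2$ we are done, because $\Lambda(H)^2\ge v(H)$. If $n>v(H)$, take the largest class together with one isolated vertex, and hide only which of these $a_1+1$ vertices is the isolated one. A query gives information only if it contains exactly one of them, and then it at most tests that vertex. This is unstructured search, so $Q_n(H)=\Omega(\sqrt{a_1})$ by \cite{BBBV}. In both cases $Q_n(H)=\Omega(\Lambda(H))$.

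\section{Learning a sparse graph -- the upper bound in Theorem \ref{thm:main}}\label{sec:upper}

Throughout this section the hidden graph $G=(V,E)$ is $\alpha$-degenerate. We first give a procedure whose cost depends only on the number of edges. We then use it for the vertices of low degree, and handle the edges at the remaining vertices with Lemma \ref{lem:sum}.

\subsection{Learning the edges between two independent sets}

The following lemma adapts the nonadaptive tests used in \cite{MS,FH} to unbounded degrees.

\begin{lemma}\label{lem:bip}
Let $X$ and $Y$ be disjoint nonempty independent sets. A deterministic procedure learns the edges between them at cost $O(\sqrt{|X|+|Y|}\,\log(2|Y|))$. They can also be learned at cost $O(1+\sqrt e\log(e+2))$, where $e=e(X,Y)$.
\end{lemma}

\begin{proof}
Fix a family $\mathcal F$ of $O(\log(2|Y|))$ subsets of $Y$ such that, for each $y\in Y$ and each set of at most $4\alpha$ other vertices, some member contains $y$ and avoids that set. A random family has this property by a union bound. Find $N(S)\cap X$ for every $S\in\mathcal F$ using Lemma \ref{lem:cgt}.

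Call $y$ a \emph{candidate} for $x\in X$ if $x\in N(S)$ for every $S\in\mathcal F$ containing $y$. All neighbors of $x$ in $Y$ are candidates, and if there are at most $4\alpha$ of them, there are no other candidates. So we have identified the set $X'$ of vertices with more than $4\alpha$ neighbors in $Y$, and learned all edges between $X\setminus X'$ and $Y$. From $4\alpha|X'|\le\alpha(|X'|+|Y|)$ we get $|X'|\le|Y|/3$. Repeat with $(Y,X')$ in place of $(X,Y)$ until one set is empty. The costs of the later rounds are bounded by a geometric series with sum $O(\sqrt{|Y|}\log(2|Y|))$.

For the second bound, first use Lemma \ref{lem:cgt} to replace $X$ and $Y$ by $N(Y)\cap X$ and $N(X)\cap Y$. Both have size at most $e$.
\end{proof}

\subsection{Learning the edges within a set}

As in \cite{AC,FH}, we split the vertices and then merge the parts. To save a logarithm, we do not learn the crossing edges at each merge and keep only an independent set.

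\begin{lemma}\label{lem:ind}
Given a set $Y$ with an unknown number $e$ of edges, a procedure finds an independent set $I\subseteq Y$ with $|Y\setminus I|\le e$ at expected cost $O(1+\sqrt e\log(e+2))$.
\end{lemma}

\begin{proof}
Query $Y$, and return it if it is independent. Otherwise split it in two by fair coin tosses and recurse, obtaining independent sets $A$ and $B$. Return $A\cup(B\setminus N(A))$, using Lemma \ref{lem:cgt}. Each deleted vertex can be charged to its own edge cut by this split, so at most $e$ vertices are deleted in all.

Let $e_h$ be the number of edges inside the sets at depth $h$, so that $\E e_h=2^{-h}e$. A set $Y'$ with $e(Y')\ge1$ costs $O(\sqrt{e(Y')})$, including the initial queries to its two halves. There are at most $2^h$ sets at depth $h$, so this depth costs $O(\min\{\sqrt{2^he_h},\,e_h\})$. The expectation is $O(\min\{\sqrt e,\,2^{-h}e\})$, and summing over $h$ gives the result.
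\end{proof}

\begin{lemma}\label{lem:within}
Given a set $U$ with an unknown number $e$ of edges, a procedure learns $G[U]$ at expected cost $O(1+\sqrt e\log(e+2))$.
\end{lemma}

\begin{proof}
Stop if $U$ is independent. Otherwise assign its vertices independently and uniformly to $4\alpha$ parts, and apply Lemma \ref{lem:ind} to each part. The set $U'$ of deleted vertices has expected size at most $e/(4\alpha)$, so $\E\,e(U')\le e/4$. Learn $G[U']$ recursively and color it with $\alpha+1$ colors. We have now partitioned $U$ into at most $5\alpha+1$ independent sets, and we apply Lemma \ref{lem:bip} to every pair.

If the set at depth $h$ has $e_h\ge1$ edges, the work at that depth has expected cost $O(\sqrt{e_h}\log(e+2))$. Since $\E\sqrt{e_h}\le2^{-h}\sqrt e$, the result follows.
\end{proof}

\subsection{Finding the vertices of high degree}

We are given $L\ge\Lambda(G)$, and may assume that $L$ is large in terms of $\alpha$. The graph has at most $L^2$ non-isolated vertices and at most $\alpha L^2$ edges.

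For the analysis only, fix an orientation with out-degrees at most $\alpha$, and let $\delta_1\ge\delta_2\ge\cdots$ be its in-degrees. We claim that
\begin{equation}\label{eq:indeg}
\sum_i\delta_i\log^2(i+1)=O(L^2).
\end{equation}
Each twin class has at most $\alpha^2$ out-neighbors, since it has either at most $\alpha$ members or at most $\alpha$ neighbors. Go through the classes of non-isolated vertices from largest to smallest, numbering out-neighbors as they first appear. The at most $\alpha a_i$ edges leaving the $i$th class end at vertices numbered at most $\alpha^2i$. With this numbering, the sum in \eqref{eq:indeg} is at most $\alpha\sum_ia_i\log^2(\alpha^2i+1)=O(L^2)$. Sorting by in-degree can only reduce it.

The algorithm begins by assigning the vertices independently and uniformly to $T=\lceil L^{6/5}\rceil$ parts. With probability at least $0.99$, at most $K=100\alpha L^{4/5}$ edges lie inside parts. One query tests whether a part contains an edge. So repeated Grover search \cite{BBHT} finds all such parts, with probability at least $0.99$, in $O(\sqrt{TK})=O(L)$ queries. Lemma \ref{lem:within} then learns the edges inside them at expected cost $O(K)$.

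Let $\hat d(v)$ be $T$ times the number of neighbors of $v$ in its own part. That number has distribution $\mathrm{Bin}(\deg v,1/T)$. By the Chernoff bound and a union bound over the non-isolated vertices, with probability $1-L^2e^{-\Omega(L^{3/10})}$ we have
\[
|\hat d(v)-\deg v|\le\tfrac12\max\{\deg v,\,L^{3/2}\}\qquad\text{for all }v.
\]
Assume that all of this has succeeded. Let $B=\{b_1,b_2,\ldots\}$ be the set of vertices with $\hat d(v)\ge2L^{3/2}$, listed in decreasing order of $\hat d$. Vertices outside $B$ have degree at most $4L^{3/2}$. Vertices in $B$ have degree at least $L^{3/2}$, so $|B|=O(\sqrt L)$.

On $B$, the degree, the in-degree and $\hat d$ agree up to constant factors. Our ordering minimizes $\sum_i\hat d(b_i)\log^2(i+1)$. Comparing it with the ordering of $B$ by in-degree and using \eqref{eq:indeg}, we get
\begin{equation}\label{eq:high}
\sum_i\deg(b_i)\log^2(i+1)=O(L^2).
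\end{equation}

Now count the edges inside $V\setminus B$ by their heads, treating the $\lfloor L^{1/4}\rfloor$ vertices of largest in-degree separately. By \eqref{eq:indeg},
\[
e(V\setminus B)\le L^{1/4}\cdot4L^{3/2}+\sum_{i>L^{1/4}}\delta_i=O(L^2/\log^2L).
\]
Also $e(B)=O(\sqrt L)$. So Lemma \ref{lem:within} learns both $G[V\setminus B]$ and $G[B]$ at expected cost $O(L)$.

\subsection{Learning the crossing edges}

Color each of these two known graphs with $\alpha+1$ colors. It remains to learn, at cost $O(L)$, the edges between a color class $X\subseteq V\setminus B$ and a color class $Y\subseteq B$. Divide $Y$ into the $O(\log\log L)$ groups
\[
Y_g=\{b_i\in Y:\ 2^g\le\log(i+1)<2^{g+1}\},\qquad g\ge0,
\]
ignoring empty ones. Then $\log(2|Y_g|)=O(2^g)$, and \eqref{eq:high} gives
\begin{equation}\label{eq:tasks}
\sum_g4^g\,|N(Y_g)\cap X|=O(L^2).
\end{equation}
In particular $|N(Y_g)\cap X|=O(4^{-g}L^2)$, so Lemma \ref{lem:cgt} finds all these sets at total cost $O(L)$.

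We now know $\sigma(x)=\{g:x\in N(Y_g)\}$ for every $x\in X$. The set $X'$ of vertices with $|\sigma(x)|>\alpha$ satisfies $(\alpha+1)|X'|\le\alpha(|X'|+|Y|)$, so $|X'|=O(\sqrt L)$. Learn the edges between $X'$ and $Y$ with Lemma \ref{lem:bip}, at cost $o(L)$, and remove $X'$ from $X$.

A \emph{task} is a pair $(x,g)$ with $x\in X$ and $g\in\sigma(x)$. It has weight $4^g$, and it is \emph{open} until we have learned the neighbors of $x$ in $Y_g$. Let $w$ be the total weight of the open tasks. Initially $w=O(L^2)$ by \eqref{eq:tasks}.

Say that a set $\Sigma$ of indices \emph{selects} the task $(x,g)$ if $\sigma(x)\cap\Sigma=\{g\}$. A uniformly random $\Sigma$ selects each task with probability at least $2^{-\alpha}$. So we can choose, without queries, a set $\Sigma$ that selects open tasks of total weight at least $2^{-\alpha}w$. For $g\in\Sigma$, let $X_g$ be the set of $x$ for which $(x,g)$ is open and selected.

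The sets $X_g\cup Y_g$ with $g\in\Sigma$ are disjoint, and no edge joins two of them. One query to $G$ therefore returns the OR of one query to each $G[X_g\cup Y_g]$, with the empty set as a null query. By Lemmas \ref{lem:bip} and \ref{lem:compose}, the $g$th graph can be identified with $O(2^g\sqrt{|X_g|+|Y_g|})$ queries. By Lemma \ref{lem:sum}, a single call identifies all of them at cost
\[
O\Big(\Big(\sum_{g\in\Sigma}4^g\big(|X_g|+|Y_g|\big)\Big)^{1/2}\Big)=O\big(\sqrt w+L^{1/4}\log L\big).
\]
Each such call multiplies $w$ by at most $1-2^{-\alpha}$. After $O(\log L)$ calls no task is open, and the total cost is $O(L)$.

Finally, we apply Lemma \ref{lem:compose} twice: once to learn the edges inside the random parts, and once for everything after $B$ has been chosen. The algorithm makes $O(L)$ queries, and its failure probabilities sum to less than $1/3$. This completes the proof of Theorem \ref{thm:main}.

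\section{Bounded degree and trees -- proofs of Theorem \ref{thm:degree} and Corollary \ref{cor:tree}}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
The graph $H$ is $d$-degenerate. The members of a twin class share a neighbor, so $a_1\le d$. Hence $t=\Theta_d(m)$ and $\Lambda(H)=\Theta_d(\sqrt m\log m)$. Since $v(H)\ge2m/d>2d$, the graph is not complete and $a_1\le v(H)/2$. So Theorem \ref{thm:main} applies for every $n\ge v(H)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tree}]
Suppose that $H$ has $s$ non-leaves, and that $\ell_1\ge\cdots\ge\ell_s\ge0$ leaves are attached to them. Each non-leaf is a twin class by itself, and the other classes are the nonempty sets of leaves with a common neighbor. Thus $s\le t\le2s$ and
\[
\Lambda(H)^2=\Theta\Big(\sum_{i\le s}(\ell_i+1)\log^2(i+1)\Big).
\]
For $i\le s$ we have $\ell_i+1\le d_i+1\le3(d_i-1)$. In the other direction, the edges between non-leaves contribute $2(s-1)$ to the degrees in total. Since ordering by degree minimizes the sum on the left,
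\[
\sum_{i\le s}d_i\log^2(i+1)\le\sum_{i\le s}\ell_i\log^2(i+1)+2s\log^2(s+1)=O(\Lambda(H)^2).
\]
Now apply Theorem \ref{thm:main} with $\alpha=1$.
\end{proof}

\section{Concluding remarks}

Some sparsity assumption is needed in Theorem \ref{thm:main}. The clique $K_k$ has $\Lambda=\Theta(\sqrt k\log k)$, yet it can be learned with $O(\sqrt k)$ queries \cite[Proposition 8]{MS}. Some restriction is also needed when $n=v(H)$. For a spanning star, a query on two or more vertices reveals whether it contains the center, and the Bernstein--Vazirani algorithm finds the center with $O(1)$ queries. We have not determined $Q_n(H)$ for spanning graphs in which one twin class holds most of the vertices.

Our bounds count queries only and are for constant error. The constant in our algorithm grows exponentially with $\alpha$, so we do not improve the dependence on $d$ in Theorem \ref{thm:FH}. Is there a formula for $Q_n(H)$, correct up to absolute constants, that holds for every graph $H$?

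\end{document}
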